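\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Near-Optimal Input-to-State Stability of Uncertain Linear Systems by Time-Regularized Reset Control with One Reset State per Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the best input-to-state stability (ISS) gains that time-regularized reset control can provide for a compact family of linear plants with disturbances on every state and measurement. Suppose that some causal output-feedback controller, possibly nonlinear, adaptive, or infinite-dimensional, bounds the peak state and the peak control by affine functions of the peak disturbance. Then a reset controller with linear flow and one quadratic reset condition makes the whole family exponentially ISS, with gains arbitrarily close to the slopes of these functions. For $m$ inputs and $p$ outputs it has $\max\{m,p\}$ reset states, hence a single one in the scalar case. The controller depends on a sufficiently small dwell time, and we give no bound on its order. Finite gains exist whenever each plant is stabilizable and detectable. Two examples show that the number of reset states cannot be reduced for general square families, and that reset control can have a smaller peak-to-peak gain than every linear time-invariant controller even for a known plant.
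\end{abstract}

\section{Introduction}
\label{sec:intro}

A reset controller is a linear filter in which some states are contracted whenever a triggering condition is met \cite{Clegg,Banos}. This mechanism can meet overshoot specifications that are infeasible for linear time-invariant (LTI) feedback \cite{Beker01,Zhao}, and the stability of a given design can be tested with Lyapunov and frequency-domain criteria \cite{Beker04,NZT}.

Its robustness is less well understood. Zhang and Freidovich \cite{ZF} study a controller with a single reset state, a quadratic reset condition, and a minimum dwell time. To protect it against disturbances, they add an integral sliding-mode control (ISMC) layer, which uses the plant model and the full state. Assuming a quadratic Lyapunov function, they derive an ultimate bound. They leave tighter bounds, output feedback, and additional reset states for future work.

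These issues lead to a synthesis question. How small can the disturbance gains of such a reset controller be made, and how much can be gained by adding reset states, a sliding-mode layer, or any other mechanism? The natural benchmark is the class of all causal controllers. For a known plant, the optimal linear peak-to-peak design is classical \cite{DP}, nonlinear controllers can do better \cite{Stoorvogel}, and discrete-time nonlinear designs can be built on set-valued observers \cite{ShammaTu}. For a family of plants, LTI feedback may fail even to stabilize \cite{Blondel}. Periodic control \cite{KPT,Miller}, switching \cite{Martensson,FuBarmish}, and nonlinear dynamic state feedback \cite{Shakouri} overcome this obstacle, and minimax adaptive control gives $\ell_2$-gain bounds for finite families \cite{Rantzer}. These works do not address what can be achieved with constant matrices and a fixed number of reset states.

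We show that this restricted structure loses nothing in the infimum. Throughout, the plants form a compact family with $m$ inputs and $p$ outputs, and disturbances act on all states and measurements. The contributions are as follows.
\begin{itemize}
\item Any pair of state and control gains that a causal controller guarantees for all disturbance amplitudes is approached arbitrarily closely by a reset controller with $\max\{m,p\}$ reset states (Theorem~\ref{thm:main}). The closed loop is exponentially ISS. Any reset factor $\gamma\in(-1,1)$ and any sufficiently small dwell time may be prescribed before the design. For $m=p=1$, the controller has the form studied in \cite{ZF}.
\item Such a controller can make the family exponentially ISS if and only if each plant is stabilizable and detectable (Theorem~\ref{thm:exist}).
\item For every $N$, some family with $m=p=N$ cannot be stabilized with fewer than $N$ reset states. For one known plant, the infimal control gain is $1/\sqrt3$ with reset control and at least $2/3$ with LTI control (Propositions~\ref{prop:sharp} and~\ref{prop:lti}).
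\end{itemize}

The main idea is to use the reset instant as the address in a lookup table. After each reset, linear filters generate a sequence of tests on the recent data. The first successful test triggers the next reset, and at that moment the reset states hold the control value assigned to that test. We also draw on three established ideas: dynamic programming over information states \cite{JamesBaras}, quantization with an adjustable scale \cite{BrockettLiberzon}, and the use of event times to carry information \cite{Kofman}.

Section~\ref{sec:prel} defines the plants and controllers. Section~\ref{sec:main} develops the main results, Section~\ref{sec:case} treats the two examples, and Section~\ref{sec:conc} discusses limitations. The longer proofs are collected in the Appendix.

\section{Preliminaries}
\label{sec:prel}

\subsection{System Description}
The plant is
\begin{equation}
\label{eq:plant}
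\dot x=Ax+Bu+Ew,\qquad e=r-Cx,
\end{equation}
with state $x\in\R^n$, control $u\in\R^m$, and measured error $e\in\R^p$. The process disturbance is $w$, and $r$ is measurement noise or an unknown reference. The parameter $\theta=(A,B,C,E)$ is constant, unknown, and belongs to a given set $\Theta$.

\begin{assum}
\label{ass:family}
The set $\Theta$ is nonempty and compact, and $\operatorname{rank}E=n$ for every $\theta\in\Theta$.
\end{assum}

Fix arbitrary norms on the spaces of $x$, $u$, $w$, and $r$, all written $|\cdot|$. These carry the design weights. The Euclidean norm is written $\|\cdot\|$. A \emph{signal} is a measurable, locally bounded function on $[0,\infty)$. For $\omega=(w,r)$, put
\[
|\omega|=\max\{|w|,|r|\},\qquad \|\omega\|_t=\sup_{0\le s\le t}|\omega(s)|.
\]
The matched and unmatched disturbances of \cite{ZF} correspond to $E=[\,B\ \ I\,]$. For tracking, $x$ is the deviation from the reference trajectory and the feedforward residual is part of $w$.

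\begin{defn}
\label{def:ach}
A \emph{causal controller} is a map $\mathcal K$ from signals $e$ to signals $u$ such that, for each $t$, the restriction of $e$ to $[0,t]$ determines that of $u$. A pair $(g_x,g_u)$ of positive numbers is \emph{achievable} if there are a causal controller $\mathcal K$ and $b\ge0$ such that
\[
|x(t)|\le g_x\|\omega\|_t+b,\qquad |u(t)|\le g_u\|\omega\|_t+b,\qquad t\ge0,
\]
for every $\theta\in\Theta$ and all signals satisfying \eqref{eq:plant}, $x(0)=0$, and $u=\mathcal Ke$.
\end{defn}

The map $\mathcal K$ need not be continuous, time-invariant, or finite-dimensional, and no convergence is required.

\subsection{Reset Control System}
A reset controller with $N$ reset states and dwell time $\tau>0$ is given by
\begin{equation}
\label{eq:rc}
\begin{cases}
\dot x_r=A_Rx_r+B_Re, & t\in(t_k,t_{k+1}),\\
x_r(t_k^+)=A_\rho x_r(t_k), & k\ge1,\\
u=C_Rx_r+D_Re,
\end{cases}
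\qquad
A_\rho=\begin{bmatrix}\gamma I_N&0\\0&I_{n_r-N}\end{bmatrix},
\end{equation}
where $\gamma\in(-1,1)$ and $x_r\in\R^{n_r}$ is left-continuous. With $\zeta=(x_r,e)$ and a constant symmetric matrix $M$, the instants $t_k$ are
\begin{equation}
\label{eq:times}
t_0=0,\qquad t_{k+1}=\inf\{t\ge t_k+\tau:\ \zeta(t)^\top M\zeta(t)\le0\},
\end{equation}
where $\zeta$ is evaluated along the flow from $t_k$. Thus the dwell time is enforced by time regularization \cite{NZT}, and resets take priority on the boundary of the flow set. Closed-loop solutions are unique and exist for all $t\ge0$. Let $X=(x,x_r)$.

\begin{defn}
\label{def:iss}
The closed loop is \emph{exponentially ISS with gains $(g_x,g_u)$} if there are $K,\alpha>0$ such that, for all $\theta\in\Theta$, $X(0)$, $\omega$, and $t\ge0$,
\begin{align*}
|x(t)|&\le Ke^{-\alpha t}\|X(0)\|+g_x\|\omega\|_t,\\
|u(t)|&\le Ke^{-\alpha t}\|X(0)\|+g_u\|\omega\|_t,\\
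\|x_r(t)\|&\le Ke^{-\alpha t}\|X(0)\|+K\|\omega\|_t.
\end{align*}
\end{defn}

\section{Optimal Input-to-State Stability Gains of Reset Control}
\label{sec:main}

Let Assumption~\ref{ass:family} hold and set $N=\max\{m,p\}$. We may suppose that $m=p=N$. Otherwise, add zero columns to $B$ or zero rows to $C$, and extend the norms by taking a maximum with a norm on the new coordinates. This preserves achievability. In the final controller, the extra inputs are set to zero and the extra outputs are discarded.

Fix an achievable pair and define
\[
\pi(x,u)=\max\{|x|/g_x,\ |u|/g_u\}.
\]
We first replace the causal controller by a sampled strategy. We then express its performance through a single function of the past data, and build a reset controller that nearly minimizes this function.

\subsection{A Sampled Strategy with Exponential Forgetting}
For $x,x'\in\R^n$ and $u,y\in\R^N$, consider the disturbances on $[0,\tau]$ under which the constant control $u$ steers \eqref{eq:plant} from $x$ to $x'$, with the mean of $e$ equal to $y$. Let $\ell_\theta(x,u,y,x')$ be the infimum of $\|\omega\|_\tau$ over these disturbances. The constraints are linear, so $\ell_\theta$ is a seminorm. It is finite and Lipschitz, uniformly in $\theta$: use a right inverse of $E$ to follow the straight path from $x$ to $x'$, and take $r$ constant. Along sequences, we write $\ell_j=\ell_\theta(x_j,u_j,y_j,x_{j+1})$.

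A \emph{history} is a sequence $H=(u_{-1},y_{-1},u_{-2},y_{-2},\dots)$ with finitely many nonzero entries. A \emph{strategy} is a sequence of arbitrary maps $u_k=\sigma_k(y_0,\dots,y_{k-1})$, $k\ge0$, where $\sigma_0$ is a constant. Given $\varepsilon,\lambda\in(0,1)$, we say that $\sigma$ \emph{has offset $b\ge0$ after $H$} if
\begin{equation}
\label{eq:offset}
\pi(x_k,u_k)\le(1+\varepsilon)\max_{j<k}\lambda^{k-j}\ell_j+\lambda^kb
\end{equation}
for all $\theta\in\Theta$, $k\ge0$, $y_0,\dots,y_{k-1}$, and all finitely supported sequences $(x_j)_{j\le k}$. The values $u_j,y_j$ with $j<0$ are taken from $H$.

\begin{lem}
\label{lem:sample}
For each $\varepsilon\in(0,1)$ there is $\tau_0\in(0,1]$ with the following property. For each $\tau\in(0,\tau_0]$, there are $\lambda\in(0,1)$ and a strategy $\sigma^*$ that has offset $0$ after the zero history and satisfies $\sigma_0^*=0$ and $\sigma_1^*\equiv0$.
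\end{lem}
\begin{proof}
See Appendix~\ref{app:sample}.
\end{proof}

\subsection{The Regret Function}
Fix $\varepsilon$, $\tau$, and $\lambda$ as in Lemma~\ref{lem:sample}, and give histories the norm
\[
\|H\|^2=\sum_{i\ge1}\lambda^{2i}\bigl(\|u_{-i}\|^2+\|y_{-i}\|^2\bigr).
\]
The history of a sequence $(u_j,y_j)_{j\ge0}$ at step $k$ is $H_k=(u_{k-1},y_{k-1},\dots,u_0,y_0,0,\dots)$. A good control law may depend discontinuously on $H_k$. However, the loss caused by an imperfect control value is Lipschitz.

\begin{lem}
\label{lem:regret}
There are a globally Lipschitz function $\Gamma(u,H)\ge0$ and a constant $c$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\Gamma(hu,hH)=|h|\,\Gamma(u,H)$ for all $h\in\R$;
\item for each $H$ there is $\kappa(H)\in\R^N$ with $\Gamma(\kappa(H),H)=0$;
\item $\Gamma(0,H)=0$ if all entries of $H$ other than $y_{-1}$ vanish;
\item for all $\theta\in\Theta$ and all sequences $(x_j,u_j,y_j)_{j\ge0}$,
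\begin{equation}
\label{eq:regret}
\pi(x_k,u_k)\le(1+\varepsilon)\max_{0\le j<k}\lambda^{k-j}\ell_j+c\lambda^k|x_0|+\sum_{j=0}^k\lambda^{k-j}\Gamma(u_j,H_j),
\end{equation}
where an empty maximum is zero.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:regret}.
\end{proof}

\subsection{Realization by a Quadratic Reset Condition}
The next lemma constructs the lookup table. In its application, $a$ is the previous control value, $\xi$ is a truncated history, and $s$ is time within a short window that follows the dwell time.

\begin{lem}
\label{lem:scan}
Let $R,\eta>0$, and let $f:\R^{n_\xi}\to\R^N$ be any map. There are $\vartheta>0$ and continuous functions $\varrho(s)>0$, $F(s)\in\R^{n_\xi\times N}$, and $G(s)\in\R^{N\times N}$ on $[0,1]$ with the following property. Let $a\in\R^N\setminus\{0\}$ and $\xi\in\R^{n_\xi}$, and let $\phi$ be continuous with
\[
\bigl|\phi(s)-\varrho(s)\|a\|+\|\xi+F(s)a\|\bigr|\le\vartheta\|a\|,\qquad s\in[0,1].
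\]
Then there is a first $s^*\in[0,1]$ with $\phi(s^*)\le0$, and at least one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $\|\xi-hz\|\le\eta\|a\|$ and $G(s^*)a=hf(z)$ for some $h\in\R$ and $z\in\R^{n_\xi}$;
\item $\|\xi\|\ge R\|a\|$ and $G(s^*)=0$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:scan}.
\end{proof}

In case (ii), the data lie outside the range of the table. This must be allowed, since a disturbance can arrive when the controller is almost at rest. Property (iii) of Lemma~\ref{lem:regret} leaves the controller one step in which to recover the scale of the data.

For a reset controller driven by a signal $e$, let $I_k=[t_k,t_{k+1}]$. Let $a_k\in\R^N$ be the value of the reset states just before the reset at $t_k$, and put $a_0=0$. Let $y_k$ be the mean of $e$ on $[t_k,t_k+\tau]$. From now on, $H_k$ is the history of $(a_j,y_j)_{j\ge0}$. Fix $\mu$ with $\max\{\lambda,e^{-\tau}\}<\mu<1$, and define
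\[
S_k=\max_{0\le j\le k}\mu^{k-j}\Bigl(\|a_j\|+\sup_{I_j}\|e\|\Bigr).
\]

\begin{lem}
\label{lem:real}
For every $\gamma\in(-1,1)$ and $\nu\in(0,1)$, there are a controller \eqref{eq:rc}--\eqref{eq:times} with $N$ reset states and a constant $K\ge1$ with the following properties. The spectrum of $A_R$ lies in $\operatorname{Re}s\le-2$, and $D_R=0$. For all $e$, $x_r(0)$, and $k\ge0$, with $J_k=\nu S_k+K\mu^k\|x_r(0)\|$:
\begin{enumerate}[label=(\roman*)]
\item $\tau\le t_{k+1}-t_k\le(1+\nu)\tau$;
\item $|u(t)|\le|a_k|+J_k$ on $I_k$, and $\int_{I_k}|u(t)-a_k|\,dt\le J_k$;
\item $\Gamma(a_k,H_k)\le J_k$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:real}.
\end{proof}

\subsection{Closed-Loop Stability Analysis}

\begin{thm}
\label{thm:main}
Let Assumption~\ref{ass:family} hold, let $(g_x,g_u)$ be achievable, and let $\epsilon>0$. There is $\tau^*>0$ such that, for every $\tau\in(0,\tau^*]$ and $\gamma\in(-1,1)$, some controller \eqref{eq:rc}--\eqref{eq:times} with $\max\{m,p\}$ reset states makes the closed loop exponentially ISS with gains
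\[
\bigl((1+\epsilon)g_x,\ (1+\epsilon)g_u\bigr).
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Conversely, a reset controller started at $x_r(0)=0$ is a causal controller. Hence the achievable pairs and the exponential ISS gains of controllers with $\max\{m,p\}$ reset states have the same closure. In particular, further reset states cannot improve the infimal trade-off between state error and control effort.

\begin{thm}
\label{thm:exist}
Under Assumption~\ref{ass:family}, some controller \eqref{eq:rc}--\eqref{eq:times} with $\max\{m,p\}$ reset states makes the closed loop exponentially ISS if and only if $(A,B)$ is stabilizable and $(C,A)$ is detectable for every $\theta\in\Theta$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:exist}.
\end{proof}

\begin{rem}
Whatever gains a reset controller with an ISMC layer achieves in the sense of Definition~\ref{def:ach} can be approached without that layer, from the same measurements. For a single-input plant, this takes one reset state with a scalar measurement, and $n$ reset states with a noisy full-state measurement. The comparison concerns bounds valid for all disturbance amplitudes. It does not cover bounds that hold only below an amplitude known to the designer.
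\end{rem}

\section{Case Study: Two Analytical Examples}
\label{sec:case}

\subsection{Unknown Control Direction}
Consider the family
\begin{equation}
\label{eq:orth}
\dot x=x+Bu+w,\qquad e=r-x,\qquad B\in\R^{N\times N},\quad B^\top B=I.
\end{equation}
For $N=1$, it consists of the two plants $\dot x=x\pm u+w$.

\begin{prop}
\label{prop:sharp}
A controller with $N$ reset states makes the family \eqref{eq:orth} exponentially ISS. For every controller \eqref{eq:rc} with fewer than $N$ reset states, and every rule for the reset instants, some member of the family has an unbounded solution with $\omega=0$.
\end{prop}
\begin{proof}
The first claim follows from Theorem~\ref{thm:exist}. Suppose there are $N'<N$ reset states. Consider $(sI-A_R)x_r=B_Re$, with the first $N'$ entries of $x_r$ set to zero. This linear system has more unknowns than equations, so it has a nonzero real polynomial solution $(x_r(s),e(s))$. After division by the greatest common divisor of its entries, this vector never vanishes.

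Put $u(s)=C_Rx_r(s)+D_Re(s)$. For large real $s$, we have $e(s)\ne0$ and $\|u(s)\|=O(\|e(s)\|)$. Thus $\|u(s)\|-(s-1)\|e(s)\|$ is negative for large $s$ and nonnegative at $s=1$. It vanishes at some $s_0\ge1$. Choose an orthogonal $B$ with $Bu(s_0)=-(s_0-1)e(s_0)$. Then $X(t)=\exp(s_0t)\,(-e(s_0),x_r(s_0))$ is an unbounded solution of the flow equations. Its reset states are zero, so resets do not change it.
\end{proof}

\subsection{A Known Plant}
Let $b_1,b_2,b_3\in\R^2$ be unit vectors at mutual angles of $120^\circ$, and consider
\begin{equation}
\label{eq:three}
\dot x=b_1u_1+b_2u_2+b_3u_3+w,\qquad e=r-x.
\end{equation}
Use the Euclidean norm for $x$, $w$, and $r$, and let $|u|=\max_i|u_i|$.

\begin{prop}
\label{prop:lti}
For \eqref{eq:three}, the infimum of $g_u$ over exponentially ISS loops with three reset states is $1/\sqrt3$. Every stabilizing LTI controller has $g_u\ge2/3$.
\end{prop}
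\begin{proof}
For $k>0$, apply the min--max allocation known from three-phase modulation \cite{HolmesLipo}:
\[
u_i=\frac{2k}{3}\Bigl(b_i^\top e-\tfrac12\max_j b_j^\top e-\tfrac12\min_j b_j^\top e\Bigr).
\]
Since $\sum_ib_i=0$, $\sum_ib_ib_i^\top=\frac32I$, and $\|b_i-b_j\|\le\sqrt3$, we have $Bu=ke$ and $|u|\le k\|e\|/\sqrt3$. The loop is $\dot x=k(r-x)+w$, so the pair $(1+1/k,(1+2k)/\sqrt3)$ is achievable. Theorem~\ref{thm:main} with $k\to0$ gives the upper bound.

For the lower bound, take $r=0$ and a constant unit vector $w\perp b_1$. If $x$ is bounded, the time average of $-w^\top Bu$ tends to $1$. On the other hand, $|w^\top Bu|\le\sqrt3\,|u|$.

In a stable LTI loop with $r=0$ and constant $w$, the control tends to $-Lw$ for a matrix $L$ with $BL=I$. The rows $L_i$ satisfy $\sum_iL_ib_i=\operatorname{tr}(BL)=2$. Hence $\|L_i\|\ge2/3$ for some $i$.
\end{proof}

\section{Conclusion}
\label{sec:conc}
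For compact families of linear plants with disturbances on all states and measurements, time-regularized reset control has the same infimal state and control gains as arbitrary causal control. One quadratic condition and $\max\{m,p\}$ reset states suffice, and this number cannot be lowered for general square families.

The result describes a performance limit and is not a tuning procedure. The proof selects a strategy nonconstructively and uses filters of high order and bandwidth. The dwell time serves as a time base and must be known to the designer. Bounds on the controller order, tolerance to timing errors, and the gains attainable without time regularization are not settled here.

\appendix

\subsection{Proof of Lemma~\ref{lem:sample}}
\label{app:sample}
\begin{proof}
Call a strategy \emph{delayed} if $\sigma_k$ does not depend on $y_{k-1}$ for any $k\ge1$. Let $\mathcal K$ be as in Definition~\ref{def:ach}. After changing $b$, its guarantee reads $\pi(x(t),u(t))\le\|\omega\|_t+b$.

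\textit{Step 1: Sampling.}
Given $y_0,y_1,\dots$, put $y_{-1}=y_{-2}=0$ and define $\tilde e(t)=y_{j-2}$ on $[j\tau,(j+1)\tau)$. Let $\tilde u=\mathcal K\tilde e$, and let $u_j$ be the mean of $\tilde u$ on this interval. By causality, this defines a delayed strategy.

Fix $\theta$, $k$, and $x_0=0,x_1,\dots,x_k$, and take $W>\max_{0\le j<k}\ell_j$. By the definition of $\ell_\theta$, there is a trajectory of \eqref{eq:plant} on $[0,k\tau]$ with $|\omega|\le W$, piecewise constant controls $u_j$, mean errors $y_j$, and $x(j\tau)=x_j$. Extend it for one more interval with control $u_k$ and $\omega=0$. Set $x=0$ and $r=0$ for negative times.

Let $U(t)=\int_0^t(\tilde u-u)$, which vanishes at multiples of $\tau$. Define
\[
\tilde x=x+BU,\qquad \tilde w=w-E^\top(EE^\top)^{-1}ABU,\qquad \tilde r=\tilde e+C\tilde x.
\]
These signals satisfy \eqref{eq:plant} with control $\tilde u=\mathcal K\tilde e$ and $\tilde x(0)=0$. They extend to all later times by taking $\tilde w=0$ and keeping the formula for $\tilde r$. On the $j$th interval,
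\[
\tilde r(t)=\bar r+C\bigl(x(t)-\bar x\bigr)+CBU(t),
\]
where the bars denote means over $[(j-2)\tau,(j-1)\tau]$.

Let $P<\infty$ be the supremum of $\pi(\tilde x,\tilde u)$ on $[0,(k+1)\tau)$. On this interval, $|u|\le g_uP$ and $|U|\le2\tau g_uP$, and $|\dot x|$ is bounded by a constant times $P+W$. Hence $|\tilde\omega|\le W+c_0\tau(P+W)$, where $c_0$ is independent of $\tau\le1$, $\theta$, and the sequences. The guarantee of $\mathcal K$ gives $P\le W+c_0\tau(P+W)+b$. Also $\pi(x_k,u_k)\le P$. For all sufficiently small $\tau$, it follows that
\begin{equation}
\label{eq:unweighted}
\pi(x_k,u_k)\le(1+\varepsilon/2)\max_{0\le j<k}\ell_j+b'\qquad\text{whenever }x_0=0,
\end{equation}
with $b'=2b$. Fix such a $\tau$.

\textit{Step 2: Removal of the constant.}
For $h>0$, the strategy $y\mapsto\sigma(hy)/h$ satisfies \eqref{eq:unweighted} with $b'/h$ in place of $b'$. Thus, for each $b'>0$, the set of delayed strategies satisfying \eqref{eq:unweighted} is nonempty. It is closed under pointwise convergence. It is also pointwise bounded, as follows by taking all $x_j=0$ and using induction on $k$. By Tychonoff's theorem, these nested sets are compact. Their intersection contains a delayed strategy $\sigma$ with $b'=0$.

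\textit{Step 3: Exponential weights.}
Write $\hat x_j=\lambda^{-j}x_j$, and similarly for $u$ and $y$. Define a new delayed strategy by $\hat u_k=\sigma_k(\hat y_0,\dots,\hat y_{k-1})$. Since $\ell_\theta$ is a uniformly Lipschitz seminorm, there is $c$, independent of $\lambda$, with
\[
\ell_\theta(\hat x_j,\hat u_j,\hat y_j,\hat x_{j+1})\le\lambda^{-j}\ell_j+c(1-\lambda)|\hat x_{j+1}|.
\]
Therefore $\hat P=\max_{0\le j\le k}\pi(\hat x_j,\hat u_j)$ satisfies
\[
\hat P\le(1+\varepsilon/2)\Bigl(\max_{0\le j<k}\lambda^{-j}\ell_j+c(1-\lambda)g_x\hat P\Bigr).
\]
For $\lambda$ close to $1$, this yields \eqref{eq:offset} with $b=0$ and $H=0$, for all sequences with $x_j=0$ for $j\le0$.

\textit{Step 4: An arbitrarily long past.}
Let $\Sigma_i$ be the set of delayed strategies satisfying \eqref{eq:offset}, with $b=0$ and $H=0$, for all sequences with $x_j=0$ for $j\le-i$. These sets decrease with $i$ and are compact, as in Step~2. Step~3 provides some $\sigma\in\Sigma_0$. Taking all $x_j=0$ shows that every member of $\Sigma_0$ answers zero measurements with zero controls. Feeding $i$ zero measurements to $\sigma$ before time $0$ therefore gives a member of $\Sigma_i$.

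Choose $\sigma^*\in\bigcap_i\Sigma_i$. It has offset $0$ after the zero history, and $\sigma_0^*=0$. Because it is delayed, $\sigma_1^*(y)=\sigma_1^*(0)=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regret}}
\label{app:regret}
\begin{proof}
\textit{Step 1: Value functions.}
Let $Q(u,H)$ be the infimum of the offsets after $H$ of strategies with $\sigma_0=u$. Lemma~\ref{lem:sample} gives $Q(0,0)=0$.

Replace $(u,H)$ by $(u',H')$ while keeping the maps $\sigma_k$ with $k\ge1$. In \eqref{eq:offset}, this affects only the terms $\ell_j$ with $j\le0$ and, when $k=0$, the left side. Each side changes by at most $c\lambda^k(\|u-u'\|+\|H-H'\|)$. Hence $Q$ is finite and globally Lipschitz. For $h\ne0$, replacing $\sigma$ by $y\mapsto h\sigma(y/h)$ shows that $Q(hu,hH)=|h|Q(u,H)$.

Taking $k=0$ and all $x_j=0$ gives $Q(u,H)\ge|u|/g_u-c\|H\|$. Thus $V(H)=\min_uQ(u,H)$ is attained. It is Lipschitz and has the same homogeneity as $Q$. The function $\Gamma=Q-V$ satisfies (i) and (ii).

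\textit{Step 2: Dynamic programming.}
Suppose that $\sigma$ has offset $b$ after $H$. Fixing its first measurement to be $y$ and shifting time by one step gives a strategy with offset $\lambda b$ after $(\sigma_0,y,H)$. Consequently,
\begin{equation}
\label{eq:dp}
V\bigl((u,y,H)\bigr)\le\lambda Q(u,H).
\end{equation}
For $\sigma^*$, the shifted strategy starts with $\sigma_1^*(y)=0$. Hence $Q(0,(0,y,0,\dots))=0$, which proves (iii).

Since $V(H_0)=0$, iterating \eqref{eq:dp} gives $Q(u_k,H_k)\le\sum_{j=0}^k\lambda^{k-j}\Gamma(u_j,H_j)$. Apply the time-zero case of \eqref{eq:offset} to the history $H_k$ and the control $u_k$, with the given states extended by $x_j=0$ for $j<0$. The only cost with a negative index that can be nonzero is $\ell_{-1}\le c|x_0|$. This proves (iv).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:scan}}
\label{app:scan}
\begin{proof}
\textit{Step 1: The sequence of tests.}
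Choose $\vartheta\in(0,1/5]$ such that $l^*=(R+1)/\vartheta$ is an integer and $10\vartheta(R+1)(R+2)\le\eta^2$. Put $R_l=R+1-l\vartheta$ for $l=0,\dots,l^*$. Take finite $\vartheta$-nets in the unit spheres of $\R^N$ and $\R^{n_\xi}$. For each level $l$ and each pair $(\hat a,v)$ of net points, define a test with data
\[
F=v\hat a^\top,\qquad
G=\begin{cases}0,&l=0,\\ f(R_{l-1}v)\,\hat a^\top,&l\ge1.\end{cases}
\]
Order the tests by increasing $l$, and assign two consecutive subintervals of $[0,1]$ to each. On the first, hold $\varrho=R+4$ and move $(F,G)$ linearly from its previous value, initially zero, to the data of the test. On the second, hold $(F,G)$ fixed, lower $\varrho$ to $R_l+1-3\vartheta$, and raise it back to $R+4$. Throughout, $\|F\|\le1$.

\textit{Step 2: Passing a level.}
By scaling, assume $\|a\|=1$. Net points close to $a$ and to the direction of $\xi$ (any direction if $\xi=0$) give $\|\xi+v\hat a^\top a\|\ge\|\xi\|+1-2\vartheta$. If $\phi>0$ throughout level $l$, then at the minimum of $\varrho$ in this test,
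\[
0<(R_l+1-3\vartheta)-(\|\xi\|+1-2\vartheta)+\vartheta=R_l-\|\xi\|.
\]
Since $R_{l^*}=0$, the point $s^*$ exists.

\textit{Step 3: The first successful test.}
If $s^*$ belongs to level $0$, then $G(s^*)=0$ and $\|\xi\|+1\ge R+2-4\vartheta$. This gives (ii).

Otherwise, $s^*$ belongs to a level $l\ge1$, and $\|\xi\|<R'$ with $R'=R_{l-1}\le R+1$. Then $\phi>0$ whenever $\varrho=R+4$, so $s^*$ lies in the second subinterval of a test $(\hat a,v)$. With $h=\hat a^\top a$, we have $|h|\le1$ and $\|\xi+hv\|\ge R'+1-5\vartheta$. Squaring gives $2hv^\top\xi\ge2R'-10\vartheta(R'+1)$. Hence
\[
\|\xi-hR'v\|^2\le2(R')^2-2R'hv^\top\xi\le10\vartheta R'(R'+1)\le\eta^2.
\]
Thus (i) holds with $z=R'v$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:real}}
\label{app:real}
\begin{proof}
Here $c$ denotes constants that depend only on $\tau$, $\lambda$, $\mu$, $\Gamma$, and the norms. We set $a_j=y_j=0$ and $t_j=j\tau$ for $j<0$, and $e(t)=0$ for $t<0$.

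\textit{Step 1: The table.}
Let $\eta\in(0,1/2]$ and $\nu'>0$ be small numbers, to be fixed in this order in Step~6, with $\lambda/(1-\eta)\le(\lambda+\mu)/2$. Put
\[
\eta_0=\eta(1-\eta),\qquad R=(1+1/\eta_0)/\eta.
\]
For an integer $L\ge1$, let $\xi_k=(\lambda^ia_{k-i},\lambda^iy_{k-i})_{i=1}^L\in\R^{2NL}$. We identify vectors in this space isometrically with histories of length $L$. Since $\lambda<\mu$, we can choose $L$ so that
\begin{equation}
\label{eq:trunc}
\|H_k\|\le cS_k,\qquad \|H_k-\xi_k\|\le\nu'S_k.
\end{equation}
Define $f(z)$ by adding to $\kappa(z)$ a vector of length $4\eta\|z\|$ in the direction of $\kappa(z)$, or in any direction if $\kappa(z)=0$. Then
\begin{equation}
\label{eq:floor}
\|f(z)-\kappa(z)\|=4\eta\|z\|\le\|f(z)\|.
\end{equation}
Apply Lemma~\ref{lem:scan} to $f$, with range $R$ and accuracy $\eta\lambda$, to obtain $\vartheta,\varrho,F,G$. Let $\bar G$ bound $\varrho$, $\|F\|$, and $\|G\|$.

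\textit{Step 2: The filters.}
Let $0<\delta\le\min\{\nu\tau,\tau/(4L)\}$ and $\varepsilon_0\in(0,1)$; both will be fixed in Steps~4 and~5. For a kernel $\psi$, write
\[
(\psi\star a)(t)=\sum_{t_j<t}\psi(t-t_j)a_j.
\]
If $\psi$ is a finite sum of exponentials, this is the zero-state output of a linear filter whose state receives an increment linear in $a_j$ at $t_j$.

Take a continuous $\psi_0$ with values in $[0,1]$ that vanishes outside $(0,\tau)$ and equals $1$ on $[\delta,\tau-\delta]$. For $1\le i\le L$, take a continuous $\psi_i$ that equals $\lambda^i$ on $[i\tau,(i+\frac14)\tau]$ and vanishes outside $[(i-\frac12)\tau,(i+\frac12)\tau]$. The ideal control and memory signals are
\begin{equation}
\label{eq:ideal}
\psi_0\star a
\qquad\text{and}\qquad
\Bigl((\psi_i\star a)(t),\ \frac{\lambda^i}{\tau}\int_{t-i\tau}^{t-(i-1)\tau}e(s)\,ds\Bigr)_{i=1}^L.
\end{equation}
By the Weierstrass theorem in the variable $e^{-t}$, each $\psi_i$ can be approximated within $\varepsilon_0e^{-2t}$ by a finite linear combination of $e^{-2t},e^{-3t},\dots$. After a preliminary continuous approximation, the averaging kernels can likewise be approximated within $\varepsilon_0$ in $L^1(e^t\,dt)$. Let $u$ and $\hat\xi$ be the outputs of the resulting filters. Let $\hat y$ be the block of $\hat\xi$ that corresponds to the average with $i=1$.

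Next, let $\beta\ge2$. For each $\Phi\in\{\varrho,F,G\}$, take a continuous $2\delta$-periodic function that equals $e^{\beta\delta s/2}\Phi(s)$ at $\tau+\delta s/2$ for $s\in[0,1]$, vanishes on $[\tau+\delta,\tau+3\delta/2]$, and is linear in the gaps. Let $T_\Phi$ be a Fej\'er mean of this function with uniform error at most $\varepsilon_0$. It is a trigonometric polynomial bounded by $\bar Ge^{\beta\delta/2}$. Define
\[
\tilde\Phi(t)=e^{-\beta(t-\tau)}T_\Phi(t),\qquad
\tilde\varrho_*(t)=e^{-\beta(t-\tau)}T_\varrho(t+\delta).
\]
At $t=\tau+\delta s/2$, these kernels are within $\varepsilon_0$ of $\Phi(s)$ and $0$, respectively. On $[\tau,\tau+\delta]$, we have $\|\tilde G\|\le\bar G+1$. Choose $\beta$, before the Fej\'er means, so that $\bar Ge^{-\beta(t-\tau-\delta/2)}\le\varepsilon_0e^{-2t}$ for $t\ge2\tau$. All four kernels then obey this bound for $t\ge2\tau$.

Let $\hat\varrho$, $\hat\varrho_*$, $\hat F$, and $\hat G$ be the outputs of filters with these kernels, driven by the $a_j$. We realize the first two with a common state $x_s$:
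\begin{equation}
\label{eq:osc}
\dot x_s=(\Omega-\beta I)x_s,\qquad \hat\varrho=C_sx_s,\qquad \hat\varrho_*=C_se^{\delta\Omega}x_s,\qquad e^{2\delta\Omega}=I.
\end{equation}
Finally, let $\hat G_*$ be the output of a filter with kernel $((\gamma-1)I-\tilde G(0))e^{-\beta't}$, also driven by the $a_j$. Choose $\beta'\ge2$ so that this kernel is bounded by $\varepsilon_0e^{-2t}$ for $t\ge\tau$.

\textit{Step 3: Reset states and reset condition.}
Stack all filter states in $x_r$, and define
\[
\chi=\hat G+\hat G_*+\eta\hat y,\qquad
q=\|\hat\varrho\|^2-\|\hat\varrho_*\|^2-\|\hat\xi+\hat F\|^2.
\]
Use the quadratic form $q$ in \eqref{eq:times}, and set $a_k=\chi(t_k)$ for $k\ge1$. Write $\chi=C_\chi x_r$. The jump has the form $x_r^+=x_r+B_\chi C_\chi x_r$, and $C_\chi B_\chi=(\gamma-1)I_N$ by construction.

Take $\chi$ as the first $N$ coordinates. For the remaining ones, take a basis of the linear forms that annihilate $B_\chi$. These form a coordinate system because $C_\chi B_\chi$ is invertible. In it, the jump matrix is $\operatorname{diag}(\gamma I_N,I)$. The controller therefore has the form \eqref{eq:rc}, with $D_R=0$ and the required spectrum.

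Along any flow, \eqref{eq:osc} gives
\[
\hat\varrho(t+\delta)=e^{-\beta\delta}\hat\varrho_*(t),\qquad
\hat\varrho_*(t+\delta)=e^{-\beta\delta}\hat\varrho(t).
\]
Thus $q(t)\le0$ or $q(t+\delta)\le0$. For every input and initial state, it follows that $\tau\le t_{k+1}-t_k\le\tau+\delta$. This proves (i).

\textit{Step 4: Approximation errors.}
For $k\ge1$, continue the flow from $t_{k-1}$ through the whole window $[t_{k-1}+\tau,t_{k-1}+\tau+\delta]$, with the same signal $e$ and without the reset at $t_k$. In this window, $t-t_{k-i}\in[i\tau,i\tau+i\delta]$ for $i\ge1$. Hence the ideal memory in \eqref{eq:ideal} reproduces $\lambda^ia_{k-i}$ exactly, and $\lambda^iy_{k-i}$ within $2L\delta\tau^{-1}\mu^{-L}S_k$.

Since $\mu>e^{-\tau}$, we have $\|a_{k-i}\|\le e^{i\tau}S_k$ and $\|e(t')\|\le e^{\tau+t-t'}S_k$ for $t'\le t$. Each kernel approximation or tail therefore contributes at most $c\varepsilon_0S_k$. The initial state contributes at most a controller-dependent multiple of $\mu^k\|x_r(0)\|$.

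Let $\phi=\|\hat\varrho\|-(\|\hat\varrho_*\|^2+\|\hat\xi+\hat F\|^2)^{1/2}$, which has the sign of $q$. Given any $\nu''>0$, take $\delta$ and $\varepsilon_0$ small enough. Then, with $J_k''=\nu''S_k+K''\mu^k\|x_r(0)\|$ for a suitable $K''$,
\begin{align}
\bigl|\phi(t)-\varrho(s)\|a_{k-1}\|+\|\xi_k+F(s)a_{k-1}\|\bigr|&\le J_k'',\label{eq:err1}\\
\|\chi(t)-G(s)a_{k-1}-\eta\lambda y_{k-1}\|&\le J_k''\label{eq:err2}
\end{align}
at $t=t_{k-1}+\tau+\delta s/2$, $s\in[0,1]$. On the whole window,
\begin{equation}
\label{eq:err3}
\|\chi(t)-\eta\lambda y_{k-1}\|\le(\bar G+1)\|a_{k-1}\|+J_k''.
\end{equation}
On $I_k$, the ideal control is $\psi_0(t-t_k)a_k$. Its norm is at most $|a_k|$, and its $L^1$ distance from $a_k$ is at most $3\delta|a_k|$. The same estimates thus prove (ii) for small $\delta$ and $\varepsilon_0$.

\textit{Step 5: Two alternatives at each reset.}
Choose $\nu''$ so that $(1+(R+\bar G+1)/\vartheta)\nu''\le\nu'$. Put $J_k'=\nu'S_k+K'\mu^k\|x_r(0)\|$, with $K'$ sufficiently large. At each $k\ge1$, at least one of the following holds:
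\begin{enumerate}[label=(\alph*)]
\item $\|\xi_k-hz\|\le\eta\|\xi_k\|$ and $\|a_k-hf(z)-\eta\lambda y_{k-1}\|\le J_k'$ for some $h,z$;
\item $R\|a_{k-1}\|\le\|H_k\|+J_k'$ and $\|a_k-\eta\lambda y_{k-1}\|\le J_k'$.
\end{enumerate}
Indeed, if $\vartheta\|a_{k-1}\|>J_k''$, use \eqref{eq:err1}, \eqref{eq:err2}, Lemma~\ref{lem:scan}, and $\lambda\|a_{k-1}\|\le\|\xi_k\|\le\|H_k\|$. Otherwise, \eqref{eq:err3} gives (b).

\textit{Step 6: The regret.}
Define $D_k=\max\{0,\eta_0\|H_k\|-\|a_k\|\}$, so that $D_0=0$. This measures how far the control value falls below the scale of the history.

In case (a), $\frac12\|\xi_k\|\le\|hz\|\le\frac32\|\xi_k\|$. Since $\lambda\|y_{k-1}\|\le\|\xi_k\|$, \eqref{eq:floor} gives
\[
\|a_k\|\ge\eta\|\xi_k\|-J_k',\qquad \|a_k-h\kappa(z)\|\le7\eta\|\xi_k\|+J_k'.
\]
By Lemma~\ref{lem:regret}, $\Gamma(h\kappa(z),hz)=0$. Using \eqref{eq:trunc} and the Lipschitz property, we obtain
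\begin{equation}
\label{eq:casea}
D_k\le2J_k',\qquad \Gamma(a_k,H_k)\le c(\eta S_k+J_k').
\end{equation}

In case (b), let $H_k^\circ=(0,y_{k-1},0,\dots)$. The inequality $\|H_{k-1}\|\le(\|a_{k-1}\|+D_{k-1})/\eta_0$ and the choice of $R$ give
\[
\|H_k-H_k^\circ\|\le\lambda(\|a_{k-1}\|+\|H_{k-1}\|)
\le\eta(\|H_k\|+J_k')+\lambda D_{k-1}/\eta_0.
\]
Moreover, $\|a_k\|$ is within $J_k'$ of $\eta\|H_k^\circ\|$, and $\Gamma(0,H_k^\circ)=0$. Consequently,
\begin{equation}
\label{eq:caseb}
D_k\le\frac{\lambda}{1-\eta}D_{k-1}+2J_k',\qquad
\Gamma(a_k,H_k)\le c\bigl(\eta S_k+J_k'+D_{k-1}/\eta\bigr).
\end{equation}
The recursion for $D_k$ in \eqref{eq:caseb} holds in both cases. Since $J_i'\le\mu^{i-k}J_k'$ for $i\le k$ and $\lambda/(1-\eta)\le(\lambda+\mu)/2<\mu$, it yields $D_k\le cJ_k'$. Now \eqref{eq:casea} and \eqref{eq:caseb} give
\[
\Gamma(a_k,H_k)\le c\eta S_k+cJ_k'/\eta.
\]
This also holds at $k=0$, where the left side is zero. The constant $c$ is independent of all the design parameters above. Choosing $\eta$ and then $\nu'$ so that $c\eta+c\nu'/\eta\le\nu$ proves (iii).
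\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
Assume $\epsilon<1$ and set $\varepsilon=\epsilon/3$. For $\tau\le\tau_0$, use the controller of Lemma~\ref{lem:real}, with $\nu$ to be chosen. Along a closed-loop solution, define
\begin{gather*}
W_k=\max_{0\le j\le k}\mu^{k-j}\sup_{I_j}|\omega|,\qquad
\bar S_k=\max_{0\le j\le k}\mu^{k-j}\Bigl(\|a_j\|+\sup_{I_j}(\|e\|+|x|+|\omega|)\Bigr),\\
\bar J_k=\nu\bar S_k+K\mu^k\|X(0)\|.
\end{gather*}
These quantities are finite, and $J_k\le\bar J_k$. Below, $c$ may depend on $\tau$, but not on $\nu$, $\theta$, or the solution.

\textit{Step 1: Bounds at the reset instants.}
On $[t_k,t_k+\tau]$, compare $x$ with the solution that starts at $x(t_k)$ and has the same disturbance and the constant control $a_k$. By Lemma~\ref{lem:real}(ii), their distance is at most $c\bar J_k$. The rest of $I_k$ has length at most $\nu\tau$, so $x$ moves by at most $c\bar J_k$ there. The Lipschitz property of $\ell_\theta$ gives
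\[
\ell_\theta\bigl(x(t_k),a_k,y_k,x(t_{k+1})\bigr)\le\sup_{I_k}|\omega|+c\bar J_k.
\]
Insert this and Lemma~\ref{lem:real}(iii) into \eqref{eq:regret}. Since $\lambda<\mu$ and $\bar J_j\le\mu^{j-k}\bar J_k$ for $j\le k$,
\begin{equation}
\label{eq:atresets}
\pi(x(t_k),a_k)\le(1+\varepsilon)W_k+c\bar J_k.
\end{equation}

\textit{Step 2: Bounds between resets.}
The interval $I_k$ has length at most $2\tau$, and $|u|\le|a_k|+\bar J_k$ on it. By variation of constants, there is $c_*$, independent of $\tau\le1$ and $\nu$, such that
\[
\pi(x(t),u(t))\le(1+c_*\tau)\pi(x(t_k),a_k)+c_*\tau W_k+c\bar J_k,\qquad t\in I_k.
\]
Choose $\tau^*\le\tau_0$ with $(1+c_*\tau^*)(1+\varepsilon)+c_*\tau^*\le1+2\varepsilon$. For $\tau\le\tau^*$,
\begin{equation}
\label{eq:between}
\pi(x(t),u(t))\le(1+2\varepsilon)W_k+c\bar J_k,\qquad t\in I_k.
\end{equation}

\textit{Step 3: Small-gain argument.}
Equations \eqref{eq:atresets} and \eqref{eq:between} imply $\bar S_k\le c(W_k+\bar J_k)$. If $c\nu\le1/2$, then $\bar J_k\le2c\nu W_k+2K\mu^k\|X(0)\|$. For sufficiently small $\nu$, \eqref{eq:between} therefore becomes
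\[
\pi(x(t),u(t))\le(1+3\varepsilon)W_k+cK\mu^k\|X(0)\|.
\]
By causality, we may set $\omega=0$ after time $t$, so that $W_k\le\|\omega\|_t$. Also $t\le2\tau(k+1)$, and hence $\mu^k\le\mu^{-1}e^{-\alpha t}$ with $\alpha=\ln(1/\mu)/(2\tau)$. This proves the bounds on $x$ and $u$.

Finally, $x_r$ is the state of a filter with spectrum in $\operatorname{Re}s\le-2$. It is driven by $e$ and by increments linear in $a_j$ that are at least $\tau$ apart. On $I_k$, its norm is thus bounded by a controller-dependent multiple of $\bar S_k+\mu^k\|X(0)\|$. This gives the remaining bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exist}}
\label{app:exist}
\begin{proof}
\textit{Step 1: Necessity.}
Let $\omega=0$. An uncontrollable mode with nonnegative real part fails to decay under any control. An initial state in an unobservable mode with nonnegative real part, together with $x_r(0)=0$, gives $e=0$ and $u=0$, and again fails to decay.

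\textit{Step 2: A switching controller.}
For sufficiency, Theorem~\ref{thm:main} shows that one achievable pair is enough. We use switching through a fixed list of controllers, in the manner of \cite{Martensson,FuBarmish}.

Each plant has a strictly proper stabilizing LTI controller, which also stabilizes nearby plants uniformly. By compactness, there are finitely many such controllers, say $n_c$, and a constant $c_1\ge1$ with the following property. For each $\theta$, one of them, started from zero at any time $T$, ensures
\begin{equation}
\label{eq:fit}
\max\{|u(t)|,|e(t)|\}\le c_1(|x(T)|+\|\omega\|_t),\qquad t\ge T.
\end{equation}
Next, write $\dot x=(A-LC)x+L(r-e)+Bu+Ew$ with $A-LC$ Hurwitz. Compactness gives $c_2\ge1$ such that, for $x(0)=0$ and any control,
\begin{equation}
\label{eq:det}
|x(t)|\le c_2\operatorname*{ess\,sup}_{[0,t]}\max\{|u|,|e|,|\omega|\}.
\end{equation}
Put $\Lambda=c_1(c_2+1)$, $T_0=0$, and $u(0)=0$. Stage $i\ge1$ starts the next controller in cyclic order from zero at $T_{i-1}$. It is active on $(T_{i-1},T_i]$, where $T_i$ is the infimum of the times $t\ge T_{i-1}$ at which $\max\{|u|,|e|\}>\Lambda^i$ with that controller.

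For a given signal $e$, the outputs of all these controllers are bounded on each finite interval, uniformly in their starting times. Hence only finitely many stages occur in finite time, and the rule defines a causal controller.

\textit{Step 3: An affine bound.}
Fix $t$ and put $W=\max\{1,\|\omega\|_t\}$. Let $i$ be the first index for which $\Lambda^{i-1}\ge W$ and the controller of stage $i$ satisfies \eqref{eq:fit}. Then $\Lambda^i\le\Lambda^{n_c+1}W$.

If $T_{i-1}<t$, then \eqref{eq:det} gives $|x(T_{i-1})|\le c_2\Lambda^{i-1}$. By \eqref{eq:fit}, the threshold $\Lambda^i$ is not exceeded during stage $i$ up to time $t$. In all cases, no stage after $i$ is active on $[0,t]$. Therefore
\[
|u(t)|\le\Lambda^{n_c+1}W,\qquad |x(t)|\le c_2\Lambda^{n_c+1}W.
\]
Since $W\le1+\|\omega\|_t$, the pair $(c_2\Lambda^{n_c+1},\Lambda^{n_c+1})$ is achievable.
\end{proof}

\end{document}
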